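# Learnable Quantile Geometry: Sharp Sample Complexity for Finite-Rank Drift Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-rank drift-ratio (FRDR) models contain the additive, location–scale, and post-nonlinear noise models, and their causal direction is generically identifiable. We determine when this direction can be learned from a sample. Suppose that the conditional distributions vary with Hölder smoothness $s$ in total variation, and that the wrong direction violates the rank bound by a singular value $\Delta$. We prove that the minimax sample size has order $\Delta^{-2}$ for $s\ge 5/4$ and order $\Delta^{-(4s+1)/(4s-2)}$ for $1/2<s<5/4$. An explicit score attains these orders using only the orderings of the observations. The exponent $1/2$ is a sharp threshold. Above it, every violation of the rank bound is detected by a test that is valid at each sample size. At or below it, no valid test of a rank bound of two or more has power against any distribution, because every smooth positive copula density is a $C^{1/2}$ limit of rank-two models in either direction. Post-nonlinear heteroscedastic noise models remain refutable at every smoothness. Among smooth fixed bases, only these models and their homoscedastic special case keep a bounded rank under such limits.

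## 1 Introduction

Functional causal models orient a pair of variables by restricting the mechanism that produces the effect. The restriction has been relaxed in stages, from additive noise models (ANMs; Hoyer et al., 2008) to post-nonlinear models (PNLs; Zhang & Hyvärinen, 2009), location–scale noise models (LSNMs; Immer et al., 2023), and post-nonlinear heteroscedastic noise models (PNL-HNMs; Chen et al., 2026; Kamimura & Pham, 2026). Anonymous (2026) placed all four in one framework. If $Q(x,u)$ is the conditional $u$-quantile of the effect, an FRDR model requires

$$R(x,u):=\frac{\partial_xQ(x,u)}{\partial_uQ(x,u)}=\sum_{k=1}^K\alpha_k(x)\phi_k(u),\tag{1}$$

with all functions on the right unknown. The four classical models have $K\le2$. For a fixed nondegenerate mechanism, that paper proves that the reverse drift ratio exceeds any given rank, unless the cause density lies locally in one of finitely many finite-parameter families.

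This is a statement about populations. It does not say how many observations are needed to find the direction, or whether a sample can ever rule out the wrong one. Anonymous (2026) leaves finite-sample guarantees open, and reports identifiable mechanisms on which the plug-in score is right in only 0–4% of trials. The difficulty is that $R$ is a ratio of derivatives and the basis in (1) is unrestricted.

We answer both questions with two observations. First, the polynomial moments of $R(x,\cdot)$ are derivatives of probabilities of order comparisons, so they can be estimated without estimating $R$. Second, (1) is a control system in which the cause is time and the $\phi_k$ are vector fields. Rapidly oscillating coefficients move the conditional distribution along the Lie brackets of the $\phi_k$, which usually lie outside their span.

**Contributions.** Theorem 1 gives the minimax sample complexity of causal direction, up to constants, for every rank bound $K$. The optimal score (Section 5) fits no mechanism, noise law, basis, or transformation. Theorem 2 shows that one rank-two model, with two fixed polynomial basis functions, approximates every smooth positive copula density in both directions. Theorem 3 concludes that a rank bound $K\ge2$ can be tested if and only if $s>1/2$. Theorem 4 shows that the classical models escape this collapse and characterizes them by that property. Table 1 summarizes the results.

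| Smoothness | Sample size at gap $\Delta$ | Rank $\le K$ refutable ($K\ge2$) | PNL-HNM refutable at rank $\ge3$ |
|---|---|---|---|
| $0<s\le1/2$ | $\infty$ | never | yes |
| $1/2<s<5/4$ | $\Delta^{-(4s+1)/(4s-2)}$ | whenever false | yes |
| $5/4\le s\le 2$ | $\Delta^{-2}$ | whenever false | yes |

Table 1: Learnability of the causal direction.

## 2 Related work

The drift ratio is due to Kamimura & Pham (2026). The FRDR model, its identifiability theorem, and the use of singular values and weak formulations as causal scores are due to Anonymous (2026). Xi et al. (2025) already treat the cause as the time variable of a flow, and Chen et al. (2026) restrict the velocity of that flow to a finite span.

Existing inference for causal direction concerns smaller classes. Genin & Mayo-Wilson (2020) study decidability in linear non-Gaussian models, and Wang et al. (2025) give confidence sets for orderings under additive errors. Prakash et al. (2026) survey the area and propose testing both directions, leaving formal guarantees for the PNL test open. We know of no earlier finite-sample result for FRDR. The closest analogue is conditional independence, which is untestable in general (Shah & Peters, 2020) and testable by binning under smoothness in total variation (Neykov et al., 2021).

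**Sources of the techniques.** Our variance bound uses the decomposition of Hoeffding (1948), and our lower bound uses random signs as in Ingster (1987) and Bickel & Ritov (1988). The exponent in Theorem 1 is the Bickel–Ritov exponent for a quadratic functional with half a derivative. Dyadic summation above exponent $1/2$, and lacunary examples at $1/2$, go back to Young (1936). Generating brackets by oscillation is classical (Kurzweil & Jarník, 1987; Sussmann & Liu, 1991), and Agrachev & Sarychev (2022) approximate diffeomorphisms uniformly by flows of finitely many fields. Our statistical conclusion needs the entire path of densities to converge in the critical Hölder norm.

## 3 Models

### 3.1 Notation and regularity

Let $(X,Y)$ have continuous marginals and copula density $c$. Write $c_t=c(t,\cdot)$, $F_t(v)=\int_0^vc_t$, and $Q_t=F_t^{-1}$. The transpose $c^{\leftarrow}(t,v)=c(v,t)$ describes the direction $Y\to X$. A dot denotes differentiation in the conditioning variable, $\|\cdot\|$ is the norm of $L^1[0,1]$, and $|\cdot|$ is the Euclidean or spectral norm.

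**Assumption 1.** *The density $c$ is positive and continuous on $(0,1)^2$. The maps $t\mapsto c_t$ and $t\mapsto c_t^{\leftarrow}$ are $C^1$ from $(0,1)$ to $L^1[0,1]$.*

This allows unbounded densities such as the Gaussian copula. The drift ratio in these coordinates is

$$R(t,u)=-\dot F_t\{Q_t(u)\}.\tag{2}$$

Fix a compact working interval $I\subset(0,1)$ of positive length, and let $\operatorname{rank}R=\dim\operatorname{span}\{R(t,\cdot):t\in I\}$. We use all quantile levels $u\in(0,1)$. The classical models satisfy (1) at all levels, and adding levels can only increase the reverse rank.

**Smoothness.** For $0<s\le2$ and $B>0$, let $\mathcal H^s(B)$ consist of the densities satisfying Assumption 1 for which both $c$ and $c^{\leftarrow}$ obey, for $t,t'\in I$,

$$
\begin{aligned}
&\|c_t-c_{t'}\|\le B|t-t'|^s &&\text{if } s\le1,\\
&\|\dot c_t\|\le B,\qquad \|\dot c_t-\dot c_{t'}\|\le B|t-t'|^{s-1} &&\text{if } s>1.
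\end{aligned}
$$

These classes shrink as $s$ increases.

### 3.2 The gap and the sample complexity

Fix $K\ge1$ and $m\ge K+1$. Let $a=(a_1,\dots,a_m)^\top$ consist of linearly independent smooth functions with compact support in the interior of $I$. Let $\beta=(\beta_1,\dots,\beta_m)^\top$, where $\beta_j$ is the $\mathrm{Beta}(j,m+1-j)$ density. The $\beta_j$ are a basis of the polynomials of degree less than $m$. Define

$$M(c)=\int_I\int_0^1a(t)R(t,u)\beta(u)^\top\,du\,dt,\qquad \Delta_K(c)=\sigma_{K+1}\{M(c)\},\tag{3}$$

where $\sigma_j$ is the $j$th largest singular value.

If $\operatorname{rank}R\le K$, then $\Delta_K(c)=0$. Conversely, suppose that $a_1,a_2,\dots$ span a dense subspace of $L^2(I)$. The matrices (3) then represent compressions of the integral operator $R$ that converge to it in norm. Hence $\operatorname{rank}R>K$ implies $\Delta_K(c)>0$ for all large $m$.

Let

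$$\mathcal P^{\rightarrow}(\Delta)=\{c\in\mathcal H^s(B):\operatorname{rank}R\le K,\ \Delta_K(c^{\leftarrow})\ge\Delta\},$$

and let $\mathcal P^{\leftarrow}(\Delta)$ be the set of transposes. The *sample complexity* $N(\Delta)$ is the least $n$ for which some rule, given $n$ independent copies of $(X,Y)$, selects the correct class with probability at least $3/4$ under every law with copula density in either class.

## 4 Learnability of FRDR

**Theorem 1 (Sample complexity).** *Fix $K,m,a,I,B$, and $s\in(0,2]$. There are constants $C,\Delta_0>0$ such that the following hold for $0<\Delta\le\Delta_0$.*

*(i) If $s>1/2$, then*

$$C^{-1}\Delta^{-\kappa}\le N(\Delta)\le C\Delta^{-\kappa},\qquad \kappa=\max\Big\{2,\frac{4s+1}{4s-2}\Big\}.$$

*(ii) If $s\le1/2$, then $N(\Delta)=\infty$.*

*For $s\le5/4$, the lower bounds hold even when the causal mechanism is known to be a PNL on the whole support.*

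*Proof sketch.* The matrix $M(c)$ is the integral of a polynomial one-form along the curve $t\mapsto c_t$. We apply the trapezoidal rule with $k$ bins and estimate each term without bias. For $s\le5/4$, the quadrature error has order $k^{1-2s}$ and the leading sampling error has order $k^{3/2}/n$. For the lower bound, we add ripples of amplitude $k^{-s}$ and random signs to the noise density of a nearly symmetric PNL. They create a reverse gap of order $k^{1-2s}$, but cannot be detected when $n\ll k^{2s+1/2}$. Appendices A and B contain the proof. □

Theorem 1 is a worst-case statement. One might still expect that, at a fixed smooth distribution, enough data would refute the wrong direction. The next result shows that this depends on the smoothness required of the competing models.

**Theorem 2 (Rank two is universal).** *Let $c$ be a smooth positive copula density on $[0,1]^2$. There are smooth positive copula densities $c^{(j)}\to c$ in $C^{1/2}([0,1]^2)$ whose drift ratios have the form*

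$$R^{(j)}(t,u)=\alpha_1^{(j)}(t)\,u(1-u)+\alpha_2^{(j)}(t)\,u(1-u)(2u-1)\tag{4}$$

*on the whole square. Their reverse drift ratios converge uniformly to that of $c$.*

*Proof sketch.* The two fields in (4) generate, under Lie brackets, all polynomial fields vanishing at $0$ and $1$. An oscillation with frequency $\lambda$ and amplitude $(J\lambda)^{-1/2}$ reproduces a fraction $1/J$ of a bracket. We use $J$ widely separated frequencies. Their bracket contributions add to one, while their combined $C^{1/2}$ norm is $O(J^{-1/2})$. Induction removes all brackets. Appendix C contains the proof. □

**Remark 1 (Population scores).** The basis in (4) is the one used for the rank-two simulations of Anonymous (2026). Take a smooth $c$ whose rank-two scores are large in both directions, and apply Theorem 2 to $c$ and to $c^{\leftarrow}$. This gives two arbitrarily close densities with opposite causal directions. Each has score zero in its own direction and a large score in the other.

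**Theorem 3 (Testability threshold).** *Fix $B>0$ and $\delta\in(0,1)$, and consider the null hypothesis $\{c\in\mathcal H^s(B):\operatorname{rank}R\le K\}$.*

*(i) If $s>1/2$, there are tests of level $\delta$ at every $n$ whose power tends to one at every $c\in\mathcal H^s(B)$ with $\operatorname{rank}R>K$.*

*(ii) If $s\le1/2$ and $K\ge2$, then for every $n$, every test of level $\delta$ has power at most $\delta$ at every $c\in\mathcal H^s(B)$.*

The proof is in Appendix D.1. Applying part (i) in both directions gives a confidence set for the causal direction. It covers the true direction with probability at least $1-\delta$ at every sample size. It excludes the other direction with probability tending to one whenever the reverse rank exceeds $K$.

## 5 An optimal causal score

For $j=1,\dots,m$, define

$$\Gamma_j(y_0,\dots,y_m)=\frac j{m+1}-\mathbf 1\{y_0\text{ is among the }j\text{ smallest of }y_0,\dots,y_m\},$$

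and let $\Gamma$ be the row vector with these entries. Choose a number of bins $k$ and proceed as follows.

1. Drop the last few observations, fewer than $k$, so that $k\ell-1$ remain for an integer $\ell$. Sort these by $X$. Bin $b$ contains the responses in positions $(b-1)\ell+1,\dots,b\ell-1$.
2. Let $\widehat\omega_{b,b'}$ be the average of $\Gamma$ over all $y_0$ in bin $b'$ and all $m$-element subsets of bin $b$.
3. Compute

$$\widehat M=\sum_{b=1}^{k-1}a(b/k)\widehat D_b,\qquad \widehat D_b=\tfrac12(\widehat\omega_{b,b+1}-\widehat\omega_{b+1,b}).\tag{5}$$

The score for $X\to Y$ is $\sigma_{K+1}(\widehat M)$, and the rule reports the direction whose score is lower. The score is unchanged by increasing transformations of either variable. The average over subsets depends only on how many responses in bin $b$ lie below $y_0$, so the cost is $O(n\log n)$ for fixed $m$.

**Proposition 1.** *Let $1/2<s\le5/4$ and $\delta\in(0,1)$. There are $C$ and $k_0$, depending only on $s,B,I,a,\delta$, such that for $k_0\le k\le n^{2/3}$ and every $c\in\mathcal H^s(B)$, with probability at least $1-\delta$,*

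$$|\widehat M-M(c)|\le C\Big\{k^{1-2s}+\frac{k^{1-\min(s,1)}}{\sqrt n}+\frac{k^{3/2}}n\Big\}.\tag{6}$$

The choice $k=\lfloor n^{2/(4s+1)}\rfloor$ gives error $O(n^{-1/\kappa})$. The choice $k=\lfloor n^{1/3}\rfloor$ needs neither $s$ nor $B$. It is consistent for every $s>1/2$ and has error $O(n^{-1/2})$ for every $s\ge5/4$.

## 6 Class-specific results

Call $c$ a PNL-HNM if, for $t\in I$,

$$Q_t(u)=g\{\theta_0(t)+\theta_1(t)q(u)\},\tag{7}$$

with $\theta_1>0$ and $g,q$ strictly increasing. This includes ANM, LSNM, and PNL. For a smooth noise quantile function $q$, the rows of $R$ lie in $\operatorname{span}\{1/q',q/q'\}$, and in $\operatorname{span}\{1/q'\}$ for a PNL.

Let $\mathcal X$ be the space of smooth functions on $[0,1]$ that vanish at both endpoints. For a subspace $W\subset\mathcal X$, let $\mathcal M(W)$ be the set of smooth positive copula densities on $[0,1]^2$ with $R(t,\cdot)\in W$ for all $t$.

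**Theorem 4 (The classical models are the exceptions).**

*(i) For every $s\in(0,2]$, $B>0$, and $\delta\in(0,1)$, there are tests of the PNL-HNMs in $\mathcal H^s(B)$ that have level $\delta$ at every $n$, and whose power tends to one at every $c\in\mathcal H^s(B)$ with $\operatorname{rank}R\ge3$.*

*(ii) Let $W\subset\mathcal X$ be finite-dimensional, with no common zero in $(0,1)$. The smooth positive densities in the $C^{1/2}$ closure of $\mathcal M(W)$ have bounded rank if and only if*

$$W=\operatorname{span}\{1/q'\}\quad\text{or}\quad W=\operatorname{span}\{1/q',q/q'\}$$

*for an increasing diffeomorphism $q:(0,1)\to\mathbb R$.*

The proof is in Appendix D.2. Thus the failure in Theorem 3(ii) enters exactly in the step from PNL-HNM to a general rank-two basis.

## 7 Limitations and conclusion

**Limitations.** The results concern two unconfounded variables and a rank bound at all quantile levels. The gap (3) is a weak form of the spectral score, and the constants depend on its test functions. We do not bound the gap of a particular mechanism from below. For $s>5/4$, the lower bound uses the fact that the rank is constrained only on $I$. The tests require $s$ and $B$, although the direction rule of Section 5 need not. We report no experiments.

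**Conclusion.** Identifiability in FRDR models becomes a finite-sample guarantee exactly when the conditional distributions have more than half a derivative. In that range, comparing adjacent bins is minimax optimal, and $5/4$ derivatives suffice for the parametric rate. With half a derivative or less, rank two places no testable restriction on the data.

## References

A. Agrachev and A. Sarychev. Control on the manifolds of mappings with a view to the deep learning. *Journal of Dynamical and Control Systems*, 28, 2022. arXiv:2008.12702.

Anonymous. Quantile geometry: Finite-rank drift ratios for causal discovery. Manuscript under review, 2026.

P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā A*, 50:381–393, 1988.

Y. Chen, X. Sun, and D. Du. Causal discovery via quantile partial effect. In *ICLR*, 2026.

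K. Genin and C. Mayo-Wilson. Statistical decidability in linear, non-Gaussian causal models. In *NeurIPS Workshop on Causal Discovery and Causality-Inspired Machine Learning*, 2020.

É. Ghys. Groups acting on the circle. *L'Enseignement Mathématique*, 47:329–407, 2001.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

P. O. Hoyer, D. Janzing, J. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. In *NeurIPS*, 2008.

A. Immer, C. Schultheiss, J. E. Vogt, B. Schölkopf, P. Bühlmann, and A. Marx. On the identifiability and estimation of causal location-scale noise models. In *ICML*, 2023.

Yu. I. Ingster. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications*, 31:333–337, 1987.

R. Kamimura and T. Pham. Causal discovery via transformed low-rank quantile surfaces. arXiv:2609.16931, 2026.

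J. Kurzweil and J. Jarník. Limit processes in ordinary differential equations. *Zeitschrift für angewandte Mathematik und Physik*, 38:241–256, 1987.

M. Neykov, S. Balakrishnan, and L. Wasserman. Minimax optimal conditional independence testing. *Annals of Statistics*, 49:2151–2177, 2021.

R. S. Palais. A global formulation of the Lie theory of transformation groups. *Memoirs of the American Mathematical Society*, 22, 1957.

S. Prakash, F. Xia, and E. A. Erosheva. Statistical inference for bivariate functional causal discovery. arXiv:2609.16562, 2026.

R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48:1514–1538, 2020.

H. J. Sussmann and W. Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. In *IEEE Conference on Decision and Control*, 1991.

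Y. S. Wang, M. Kolar, and M. Drton. Confidence sets for causal orderings. *Journal of the American Statistical Association*, 2025.

J. Xi, H. Dance, P. Orbanz, and B. Bloem-Reddy. Distinguishing cause from effect with causal velocity models. In *ICML*, 2025.

L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 67:251–282, 1936.

K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. In *UAI*, 2009.

## A Proof of the upper bound

### A.1 The drift matrix as a line integral

For $\mu_0,\dots,\mu_m\in L^1[0,1]$, put

$$H(\mu_0,\dots,\mu_m)=\int\Gamma(y_0,\dots,y_m)\prod_{i=0}^m\mu_i(y_i)\,dy_i,\qquad \omega_\mu(\nu)=H(\nu,\mu,\dots,\mu).$$

The form $H$ is bounded, multilinear, and symmetric in its last $m$ arguments.

Let $\mu$ be a positive probability density with quantile function $Q_\mu$. The $j$th smallest of $m$ draws from $\mu$ has the law of $Q_\mu(U)$ with $U\sim\beta_j$. Therefore $\omega_\mu(\mu)=0$, and for $\int\nu=0$,

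$$\omega_\mu(\nu)=-\int_0^1\Big(\int_0^{Q_\mu(u)}\nu\Big)\beta(u)^\top du.\tag{8}$$

For a continuous, piecewise $C^1$ curve $\gamma$ of probability densities, define $\mathcal I(\gamma)=\int a(t)\,\omega_{\gamma_t}(\dot\gamma_t)\,dt$. Equations (2) and (8) give $M(c)=\mathcal I(c)$.

Let $\gamma+e$ be another such curve. Differentiating $\mathcal I(\gamma+\theta e)$ in $\theta$ and integrating by parts in $t$ gives

$$\mathcal I(\gamma+e)-\mathcal I(\gamma)=\int_0^1\!\!\int G_t[\gamma+\theta e](e_t)\,dt\,d\theta,\tag{9}$$

where

$$G_t[\gamma](\nu)=-\dot a(t)\,\omega_{\gamma_t}(\nu)+m\,a(t)\{H(\dot\gamma_t,\nu,\gamma_t,\dots,\gamma_t)-H(\nu,\dot\gamma_t,\gamma_t,\dots,\gamma_t)\}.$$

In particular, with suprema over the support of $a$,

$$|\mathcal I(\gamma)-\mathcal I(\bar\gamma)|\le C\sup_t\|\gamma_t-\bar\gamma_t\|\,\sup_t\big(1+\|\dot\gamma_t\|+\|\dot{\bar\gamma}_t\|\big).\tag{10}$$

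### A.2 Proof of Proposition 1

**Condition on the bin boundaries.** The estimator depends only on orderings, so we may assume uniform marginals. Put $h=1/k$. Let $\tau_b$ be the $(b\ell)$th smallest retained value of $X$, with $\tau_0=0$ and $\tau_k=1$. Given these values, the bins are independent samples of size $\ell-1$ from the densities

$$\mu_b=\frac1{\tau_b-\tau_{b-1}}\int_{\tau_{b-1}}^{\tau_b}c_t\,dt.$$

With probability at least $1-\delta/2$, for all $b$,

$$|\tau_b-bh|\le Cn^{-1/2},\qquad h/2\le\tau_b-\tau_{b-1}\le2h.$$

The first bound is the Dvoretzky–Kiefer–Wolfowitz inequality. The second fails with probability at most $2ke^{-\ell/C}$ by a binomial tail bound, which is small because $\ell\ge k^{1/2}/C$.

Fix such boundaries. For $k_0$ large, every bin near the support of $a$ lies in $I$, and only these bins occur below. The conditional mean of $\widehat M$ is

$$\overline M=\sum_ba(bh)D(\mu_b,\mu_{b+1}),\qquad D(\mu,\nu)=\tfrac12\{\omega_\mu(\nu-\mu)+\omega_\nu(\nu-\mu)\}.$$

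Here $D$ is the trapezoidal approximation to $\int_0^1\omega_{\mu+\theta(\nu-\mu)}(\nu-\mu)\,d\theta$. Its error is $O(\|\nu-\mu\|^3)$.

**Bound the variance.** Each $\widehat D_b$ is a two-sample U-statistic with bounded kernel. Its Hoeffding decomposition consists of its mean, a linear part, and a centered remainder with second moment $O(\ell^{-2})$. Remainders whose indices differ by at least two are independent. Their weighted sum therefore has variance $O(k/\ell^2)=O(k^3/n^2)$.

To describe the linear parts, let $\delta_y$ be the point mass at $y$ and put

$$L(y;\mu,\nu)=\tfrac12\{mH(\nu,\delta_y,\mu,\dots,\mu)-H(\delta_y,\nu,\dots,\nu)\}.$$

A response $y$ in bin $b$ enters $\widehat D_b$ and $\widehat D_{b-1}$ with opposite signs. Its total contribution is the centered version of

$$\frac{a(bh)L(y;\mu_b,\mu_{b+1})-a((b-1)h)L(y;\mu_b,\mu_{b-1})}{\ell-1}.$$

The numerator is $O(h+\|\mu_{b+1}-\mu_{b-1}\|)=O(h^{\min(s,1)})$, uniformly in $y$. The linear part thus has variance $O(h^{2\min(s,1)-2}/n)$. By Chebyshev's inequality, $|\widehat M-\overline M|$ is bounded by the last two terms of (6) with conditional probability at least $1-\delta/2$.

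**Bound the bias for $s\le1$.** Let $c^\rho$ be the convolution of $c$ in $t$ with a smooth probability kernel of width $\rho$. Then $\|c^\rho_t-c_t\|\le C\rho^s$ and $\|\dot c^\rho_t\|\le C\rho^{s-1}$. By (10),

$$|\mathcal I(c^\rho)-\mathcal I(c^{\rho/2})|\le C\rho^{2s-1}.$$

Assumption 1 gives $\mathcal I(c^\rho)\to\mathcal I(c)$ as $\rho\to0$. Since $s>1/2$, summing over $\rho=2^{-j}h$ yields $|\mathcal I(c^h)-M(c)|\le Ch^{2s-1}$.

Let $\gamma$ be the piecewise linear curve equal to $\mu_b$ at $(\tau_{b-1}+\tau_b)/2$. It satisfies $\|\gamma_t-c_t^h\|\le Ch^s$ and $\|\dot\gamma_t\|\le Ch^{s-1}$. Hence $|\mathcal I(\gamma)-\mathcal I(c^h)|\le Ch^{2s-1}$.

On the segment from $\mu_b$ to $\mu_{b+1}$, replacing $a(t)$ by $a(bh)$ costs $O\{(h+n^{-1/2})h^s\}$. The trapezoidal rule costs $O(h^{3s})$. Summing over the segments gives

$$|\overline M-M(c)|\le C(h^{2s-1}+h^{s-1}n^{-1/2}).$$

**Bound the bias for $1<s\le5/4$.** Let $\bar\mu_b$ be the average of $c_t$ over $[(b-1)h,bh]$. Since $t\mapsto c_t$ is Lipschitz, $\|\mu_b-\bar\mu_b\|\le Cn^{-1/2}$. Let $\gamma$ and $\bar\gamma$ be the piecewise linear curves equal to $\mu_b$ and $\bar\mu_b$ at $t_b=(b-\frac12)h$. Both have bounded slopes.

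On each segment, $a$ and $\omega_\gamma(\dot\gamma)$ have bounded first and second derivatives, and $bh$ is the midpoint. Hence $\overline M=\mathcal I(\gamma)+O(h^2)$. By (10), $\mathcal I(\gamma)=\mathcal I(\bar\gamma)+O(n^{-1/2})$.

Put $e=\bar\gamma-c$, so that $\|e_t\|\le Ch^s$ and $\|\dot e_t\|\le Ch^{s-1}$. Replacing $G_t[c+\theta e]$ by $G_t[c]$ in (9) costs $O(h^{2s-1})$. The map $t\mapsto G_t[c]$ is $(s-1)$-Hölder in operator norm and vanishes off the support of $a$. Freezing it at $G_b:=G_{t_b}[c]$ on each interval $[(b-1)h,bh]$ costs another $O(h^{2s-1})$. Moreover,

$$\int_{(b-1)h}^{bh}e_t\,dt=\frac{h^2}8(z_{b+1}-z_b),\qquad z_b=\frac{\bar\mu_b-\bar\mu_{b-1}}h.$$

Therefore

$$\mathcal I(\bar\gamma)-M(c)=\frac{h^2}8\sum_bG_b(z_{b+1}-z_b)+O(h^{2s-1}).\tag{11}$$

The $z_b$ are translated averages of $\dot c$, so $\|z_b-z_{b'}\|\le B|(b-b')h|^{s-1}$. Extend $G_b$ by zero and $z_b$ by its end values to the indices $0,\dots,2^J$, where $k\le2^J<2k$. Put

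$$S_j=\sum_{0\le i<2^{J-j}}G_{i2^j}(z_{(i+1)2^j}-z_{i2^j}).$$

The difference $S_j-S_{j+1}$ is a sum of $2^{J-j-1}$ terms, each an increment of $G$ applied to an increment of $z$ over $2^j$ steps. Thus $|S_j-S_{j+1}|\le C(2^jh)^{2s-3}$. Since $2s-3<0$ and $S_J=O(1)$, we get $S_0=O(h^{2s-3})$. The right side of (11) is therefore $O(h^{2s-1})$, which proves (6). □

### A.3 The upper bound in Theorem 1

Put $\bar s=\min(s,5/4)$ and $k=\lfloor n^{2/(4\bar s+1)}\rfloor$. Apply Proposition 1 with exponent $\bar s$ and $\delta=1/8$ in both directions. By Weyl's inequality, both scores are within $Cn^{-1/\kappa}$ of their population values with probability at least $3/4$. The rule is then correct if $Cn^{-1/\kappa}<\Delta/2$. □

## B Proof of the lower bound

### B.1 Choosing the ripples

If $e_1,e_2$ have integral zero and $E_2(u)=\int_0^ue_2$, differentiating (8) at $\mu=1$ in the direction $e_2$ gives

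$$mH(e_1,e_2,1,\dots,1)=\int_0^1e_1E_2\,\beta^\top.\tag{12}$$

For a bounded function $A$ on $[0,1]$ and $\psi\in C_c^\infty(\mathbb R)$, define

$$\zeta_z(x)=\psi\{z+A(x)\}-\int_0^1\psi\{z+A(x')\}\,dx',\qquad w(A,\psi)=m\int_{\mathbb R}H(\partial_z\zeta_z,\zeta_z,1,\dots,1)\,dz.$$

**Lemma 1.** *There are a smooth $A$ and functions $\psi_1,\dots,\psi_{K+1}\in C_c^\infty(\mathbb R)$ such that:*

*(a) $A=0$ on a neighborhood of $I$, $\int_0^1A=0$, and $\int_0^xA>0$ for $0<x<1$;*

*(b) $\int\psi_l=0$, and $\psi_l\{\cdot+A(x)\}$ is supported in $(0,1)$ for every $x$;*

*(c) the vectors $w_l=w(A,\psi_l)$ are linearly independent.*

*Proof.* First take a step function $A$ with distinct values $d_i$ on sets $S_i$. Put $e_i=\mathbf 1_{S_i}-|S_i|$ and $E_i(u)=\int_0^ue_i$. Then $\zeta_z=\sum_i\psi(z+d_i)e_i$, and (12) gives

$$w(A,\psi)=\sum_{i<i'}\Xi(d_i-d_{i'})\int_0^1(e_iE_{i'}-e_{i'}E_i)\beta^\top,\tag{13}$$

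where $\Xi(d)=\int\psi'(z+d)\psi(z)\,dz$ is odd.

Suppose that $S_i=[x-\rho,x)$ and $S_{i'}=[x,x+\rho)$. Then

$$e_iE_{i'}-e_{i'}E_i=-\rho\mathbf 1_{S_{i'}}+\rho u(\mathbf 1_{S_{i'}}-\mathbf 1_{S_i})+\rho(E_i-E_{i'}).$$

The integral in (13) is therefore $-\rho^2\beta(x)^\top+O(\rho^3)$.

Choose $0<x_1<\dots<x_{K+1}<x_*<\min I$, and place such a pair of intervals at each $x_l$. The vectors $\beta(x_l)$ are linearly independent by polynomial interpolation. The $K+1$ corresponding integrals are thus independent for small $\rho$.

Give $A$ a positive value on each of these intervals and another on the rest of $[0,x_*)$. Give it a negative value on an interval ending at $1$, and set it to zero elsewhere. Choose the nonzero values linearly independent over $\mathbb Q$. Take the negative value large enough in magnitude that the interval needed for $\int A=0$ lies strictly to the right of $I$.

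Let $d$ be the difference of the values on the $l$th pair. No other pair of values differs by $\pm d$. Take $\psi_l(z)=\chi(z)-\chi'(z-d)$, where $\chi\ne0$ is smooth, has integral zero, and has sufficiently small support. Then $\Xi(d)=\int(\chi')^2>0$, and $\Xi$ vanishes outside small neighborhoods of $0$ and $\pm d$. Only the $l$th pair contributes to (13), which gives (c).

Now smooth $A$ while preserving (a). Condition (c) persists because $w$ is continuous under bounded $L^1$ convergence of $A$. Finally, replace $A$ by $A/L$ and $\psi_l$ by $\psi_l\{L(\cdot-\frac12)\}$. This leaves $w_l$ unchanged and gives (b) for large $L$. □

### B.2 The lower bounds in Theorem 1

**Construct the models.** Let $1/2\le s\le5/4$, let $k$ be large, and put $\varepsilon=\varepsilon_0k^{-s}$ for a small constant $\varepsilon_0>0$. Choose disjoint intervals $J_1,\dots,J_{K+1}\subset I$ for which the vectors $\int_{J_l}a$ are linearly independent. This is possible because the values of $a$ span $\mathbb R^m$.

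Let $A_0>0$ be the value of $\int_0^yA$ on $I$, and put $\phi(y)=A_0^{-1}\int_0^yA$. Let $\Phi_\tau$ be the flow of $\phi$ on $[0,1]$. For signs $\pi_b\in\{-1,1\}$, let $\Lambda_\pi$ be the distribution function on $[0,1]$ with density

$$\Lambda_\pi'(z)=1+\varepsilon\sum_b\pi_b\psi_{l(b)}(kz-b).$$

The sum runs over the blocks $[b/k,(b+1)/k]$ contained in some $J_l$, and $l(b)$ is that index. Define $P_\pi$ by taking $X$ uniform and

$$P_\pi(Y\le y\mid X=x)=\Lambda_\pi\{\Phi_{A(x)/k}(y)\}.$$

Its density is smooth and positive. With $g^{-1}(y)=\int_{1/2}^y1/\phi$, we have $Y=g\{-A(X)/k+g^{-1}(Z)\}$, where $Z\sim\Lambda_\pi$ is independent of $X$. Thus $P_\pi$ is a PNL and has forward rank at most one.

**Check smoothness.** Since $A=0$ near $I$, the forward conditional density is constant in $x\in I$. Since $\phi=1$ near $I$, the joint density for $y$ near $I$ is

$$p(x,y)=1+\varepsilon\sum_b\pi_b\psi_{l(b)}\{ky-b+A(x)\}.$$

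By Lemma 1(b), the $b$th term vanishes unless $y$ lies in block $b$. There the density of $X$ given $Y=y$ is

$$f_y=1+\varepsilon\pi_b\zeta_{ky-b}/p_Y(y),$$

with $\zeta$ formed from $\psi_{l(b)}$. Near $I$ and outside the blocks, $f_y=1$.

For $i=0,1,2$, the $i$th derivatives in $y$ of $p_Y-1$ and $f_y-1$ are $O(\varepsilon k^i)$. The same bounds hold in the coordinate $F_Y(y)$. By interpolation, the constants in the definition of $\mathcal H^s$ are $O(\varepsilon k^s)=O(\varepsilon_0)$. The copula density $c_\pi$ therefore belongs to $\mathcal H^s(B)$ for small $\varepsilon_0$.

**Compute the reverse gap.** We have $M(c_\pi^{\leftarrow})=\int a\{F_Y(y)\}\,\omega_{f_y}(\dot f_y)\,dy$. Since $\int A=0$, we have $F_Y(y)=y+O(\varepsilon/k)$ near $I$. Replacing $F_Y(y)$ by $y$ thus costs $O(\varepsilon^2)$. By multilinearity,

$$\omega_f(\dot f)=H(\dot f,1,\dots,1)+mH(\dot f,f-1,1,\dots,1)+O(\varepsilon^3k).$$

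The first term contributes $-\int\dot a\,H(f-1,1,\dots,1)\,dy$. This is $O(\varepsilon/k+\varepsilon^2)$ because $\int\zeta_z\,dz=0$. On block $b$, the second term contributes $\varepsilon^2\{a(b/k)w_{l(b)}+O(\varepsilon+1/k)\}$, whatever the sign $\pi_b$. Since $\varepsilon k^2\to\infty$, uniformly in $\pi$,

$$M(c_\pi^{\leftarrow})=\varepsilon^2k\{M_*+o(1)\},\qquad M_*=\sum_{l=1}^{K+1}\Big(\int_{J_l}a\Big)w_l.$$

The matrix $M_*$ has rank $K+1$. Hence, for large $k$,

$$\Delta_K(c_\pi^{\leftarrow})\ge\tfrac12\sigma_{K+1}(M_*)\,\varepsilon_0^2\,k^{1-2s}.\tag{14}$$

**Compare the two directions.** Let $P_0$ be the law obtained with $\Lambda=\mathrm{id}$, and let $\overline P$ be the average of $P_\pi^{\otimes n}$ over uniform signs. Under $P_0$, the variable $Z=\Phi_{A(X)/k}(Y)$ is uniform, and $dP_\pi/dP_0=\Lambda_\pi'(Z)$. Therefore

$$1+\chi^2(\overline P,P_0^{\otimes n})=\mathbb E_{\pi,\pi'}\Big(1+\frac{\varepsilon^2}k\sum_b\pi_b\pi_b'\int\psi_{l(b)}^2\Big)^n\le\exp(Cn^2\varepsilon^4/k).$$

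The density of $P_0$ is $1+A(x)A(y)/(A_0k)+O(k^{-2})$. It differs from its transpose by $O(k^{-2})$, so the two $n$-fold products are within $C\sqrt n\,k^{-2}$ in total variation. Writing $\overline P^{\leftarrow}$ for the transposed mixture, we obtain

$$\mathrm{TV}(\overline P,\overline P^{\leftarrow})\le\big\{\exp(C\varepsilon_0^4n^2k^{-4s-1})-1\big\}^{1/2}+C\sqrt n\,k^{-2}.\tag{15}$$

A rule that succeeds with probability $3/4$ on both classes forces this distance to be at least $1/2$.

For $1/2<s\le5/4$, take $k=\lceil n^{2/(4s+1)}\rceil\ge n^{1/3}$. Then (15) is below $1/2$ for small $\varepsilon_0$ and large $n$, while (14) has order $n^{-1/\kappa}$. This gives $N(\Delta)\ge C^{-1}\Delta^{-\kappa}$.

For $s=1/2$, fix $n$ and let $k\to\infty$. The bound (14) is constant and (15) tends to zero. Since $\mathcal H^{1/2}(B)\subset\mathcal H^s(B)$ for $s\le1/2$, this proves part (ii).

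**The case $s>5/4$.** Take smooth bumps $E_l$ at the points $x_l$, supported in $(0,\min I)$ and narrow enough that the vectors $\int E_l\beta$ are independent. Let $b_l$ be the primitive of $a_l$ with integral zero. For small $\varepsilon$, the copula density

$$c(t,v)=1+\varepsilon\sum_{l=1}^{K+1}E_l'(t)b_l(v)$$

belongs to $\mathcal H^s(B)$ and has $R(t,\cdot)=0$ for $t\in I$. By (8),

$$M(c^{\leftarrow})=-\varepsilon\sum_l\Big(\int a\,a_l\Big)\Big(\int E_l\beta^\top\Big)+O(\varepsilon^2),$$

so its reverse gap has order $\varepsilon$. For $\varepsilon=\varepsilon_0n^{-1/2}$, the $n$-fold products of $c$ and $c^{\leftarrow}$ are within $O(\varepsilon_0)$ of the uniform law in total variation. Hence $N(\Delta)\ge C^{-1}\Delta^{-2}$. □

## C Proof of the universality theorem

### C.1 Paths and brackets

A *path* is a smooth family $(F_t)_{0\le t\le1}$ of increasing diffeomorphisms of $[0,1]$. Its *velocity* is $\operatorname{vel}(F)_t=\dot F_t\circ F_t^{-1}\in\mathcal X$, which equals $-R(t,\cdot)$ by (2). An initial value and a smooth velocity determine a path. We use the norm

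$$\|D\|_*=\sup_t\|D_t\|_{C^2}+\sup_{t\ne t'}\frac{\|D_t-D_{t'}\|_{C^2}}{|t-t'|^{1/2}}.$$

For $\phi,\chi\in\mathcal X$, write $[\phi,\chi]=\phi\chi'-\phi'\chi$ and let $e^{\tau\phi}$ be the flow of $\phi$. For a diffeomorphism $g$, put $g_*\chi=(g'\chi)\circ g^{-1}$. The chain rule and Taylor's formula give

$$\operatorname{vel}(\Theta\circ G)=\operatorname{vel}(\Theta)+\Theta_*\operatorname{vel}(G),\qquad (e^{\tau\phi})_*\chi=\chi-\tau[\phi,\chi]+O(\tau^2).\tag{16}$$

**Lemma 2.** *Fix a path $F$, fields $\phi,\chi\in\mathcal X$, a smooth function $\alpha$, and $J\ge1$. For $\lambda\ge1$, put*

$$\xi_1(t)=2\alpha(t)(J\lambda)^{-1/2}\cos\lambda t,\qquad \xi_2(t)=(J\lambda)^{-1/2}\sin\lambda t.$$

*There is a path $F^\lambda$ with velocity $\operatorname{vel}(F)-(\alpha/J)[\phi,\chi]+\dot\xi_1\phi+\dot\xi_2\chi$ such that*

$$E^\lambda:=F^\lambda-F-\xi_1\,\phi\circ F-\xi_2\,\chi\circ F$$

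*satisfies $\|E^\lambda\|_*\to0$ as $\lambda\to\infty$.*

*Proof.* All estimates hold uniformly in $t$, in $C^p[0,1]$ for each fixed $p$. Put $\xi_3(t)=J^{-1}\int_0^t\alpha(t')\cos(2\lambda t')\,dt'$. Then $\xi_3=O(1/\lambda)$ and $\dot\xi_3-\xi_1\dot\xi_2=-\alpha/J$. Define

$$\Theta=e^{\xi_1\phi}\circ e^{\xi_2\chi}\circ e^{\xi_3[\phi,\chi]}.$$

By (16),

$$\operatorname{vel}(\Theta)=\dot\xi_1\phi+\dot\xi_2\chi-(\alpha/J)[\phi,\chi]+O(\lambda^{-1/2}).$$

Let $F^\lambda$ have the stated velocity and initial value $\Theta_0\circ F_0$, and put $G=\Theta^{-1}\circ F^\lambda$. Then $G_0=F_0$. Since $\Theta=\mathrm{id}+O(\lambda^{-1/2})$, equation (16) gives $\operatorname{vel}(G)=\operatorname{vel}(F)+O(\lambda^{-1/2})$. Gronwall's inequality, applied to the flow and its spatial derivatives, shows that $G-F$ and $\dot G-\dot F$ are $O(\lambda^{-1/2})$.

Write $\Theta=\mathrm{id}+\xi_1\phi+\xi_2\chi+S$. Then $S=O(1/\lambda)$ and $\dot S=O(1)$, and

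$$E^\lambda=(G-F)+\xi_1(\phi\circ G-\phi\circ F)+\xi_2(\chi\circ G-\chi\circ F)+S\circ G.$$

Thus $E^\lambda=O(\lambda^{-1/2})$ and $\dot E^\lambda=O(1)$. Interpolation gives $\|E^\lambda\|_*=O(\lambda^{-1/4})$. □

**Lemma 3.** *Let $W\subset\mathcal X$ be finite-dimensional, and let $\operatorname{Lie}(W)$ be the Lie algebra it generates. Every path with velocity in a finite-dimensional subspace of $\operatorname{Lie}(W)$ is a $\|\cdot\|_*$ limit of paths with velocity in $W$.*

*Proof.* Such a subspace is contained in one obtained from $W$ by adjoining finitely many brackets, one at a time. By induction it suffices to treat a path $F$ with velocity $Z_t+\alpha(t)[\phi,\chi]$, where $Z_t,\phi,\chi\in W$.

Fix $J$. Starting from $F^0=F$, apply Lemma 2 successively with frequencies $\lambda_1,\dots,\lambda_J$ to obtain $F^1,\dots,F^J$. Each step removes $(\alpha/J)[\phi,\chi]$, so $F^J$ has velocity in $W$.

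Put $D^j=F^j-F^{j-1}$. Choose each $\lambda_j$ at least twice the preceding frequency, and so large that $\sup_t\|D_t^j\|_{C^2}\le J^{-2}$ and, with $\tau=|t-t'|$,

$$\|D_t^j-D_{t'}^j\|_{C^2}\le C(J\lambda_j)^{-1/2}\min(1,\lambda_j\tau)+J^{-2}\tau^{1/2}.\tag{17}$$

The first term in (17) comes from the increments of $\xi_1$ and $\xi_2$. Its constant depends only on $\alpha,\phi,\chi$, and the bound $\sup_t\|F_t^{j-1}\|_{C^2}\le1+\sup_t\|F_t\|_{C^2}$. It is therefore independent of $j$ and $J$. The second term absorbs the increments of $E^{\lambda_j}$, together with those of $\phi\circ F^{j-1}$ and $\chi\circ F^{j-1}$, which are multiplied by $O(\lambda_j^{-1/2})$.

Splitting the sum at $\lambda_j=1/\tau$ gives $\sum_j\lambda_j^{-1/2}\min(1,\lambda_j\tau)\le C\tau^{1/2}$. Hence $\|F^J-F\|_*\le CJ^{-1/2}$, which tends to zero. □

### C.2 Proof of Theorem 2

**Approximate the velocity.** Put $\phi_1=u(1-u)$ and $W=\operatorname{span}\{\phi_1,(2u-1)\phi_1\}$. For a polynomial $P$,

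$$[\phi_1,P\phi_1]=(\phi_1P')\phi_1.$$

If $P$ is nonconstant, then $\deg(\phi_1P')=\deg P+1$. Thus $\operatorname{Lie}(W)$ contains $P\phi_1$ for every polynomial $P$.

Let $F$ be the path of $c$. The function $\operatorname{vel}(F)/\phi_1$ is smooth on the closed square, so it is a $C^3$ limit of polynomials in $(t,u)$. The corresponding paths starting at $F_0$ converge to $F$ in $C^1([0,1];C^2)$, and hence in $\|\cdot\|_*$. By Lemma 3, there are paths $F^{(j)}\to F$ in $\|\cdot\|_*$ with velocity in $W$.

**Restore the marginal.** The response marginal $g_j=\int_0^1F_t^{(j)}\,dt$ is a smooth diffeomorphism, and $g_j\to\mathrm{id}$ in $C^2$. The path $F^{(j)}\circ g_j^{-1}$ has the same velocity as $F^{(j)}$ and a uniform response marginal. Moreover,

$$F^{(j)}\circ g_j^{-1}-F=(F^{(j)}-F)\circ g_j^{-1}+(F\circ g_j^{-1}-F)\longrightarrow0$$

in $\|\cdot\|_*$, where the second term tends to zero because $F$ is smooth. The densities $c^{(j)}$ of these paths therefore converge to $c$ in $C^{1/2}([0,1]^2)$, and $\partial_vc^{(j)}\to\partial_vc$ uniformly.

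Finally, the reverse drift ratio is $-\int_0^{Q_v^{\leftarrow}(u)}\partial_vc(t,v)\,dt$, where $Q^{\leftarrow}_v$ is the quantile function of $c^{\leftarrow}_v$. Both the integrands and the quantile functions converge uniformly, which proves the last assertion. □

## D Proofs of the testing results

### D.1 Proof of Theorem 3

**Part (i).** Choose linearly independent test functions $a_1,a_2,\dots$ with dense span in $L^2(I)$. For each $m\ge K+1$, form (5) with $k$ as in Appendix A.3. Proposition 1 gives $C_m$ and $n_m$ such that, for $n\ge n_m$, the error exceeds $C_mn^{-1/\kappa}$ with probability at most $2^{-m}\delta$. We may take $n_m\ge m$.

Reject if $n\ge n_m$ and $\sigma_{K+1}(\widehat M)>C_mn^{-1/\kappa}$ for some $m$. The level is at most $\delta$ by a union bound. If $\operatorname{rank}R>K$, some $m$ has a positive gap. The score for that $m$ converges to the gap in probability, so the power tends to one.

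**Part (ii).** It suffices to show that the null hypothesis is dense in $\mathcal H^s(B)$ in total variation, since rejection probabilities are continuous in that distance at fixed $n$.

Take $c\in\mathcal H^s(B)$. Extend it by reflection across the sides of the square, and convolve it with a product of even smooth probability kernels of width $\rho$. The result $c^\rho$ is a smooth copula density, and $c^\rho\to c$ in $L^1$.

The two Hölder constants of $c^\rho$ on $I$ are at most those of $c$ on the $\rho$-neighborhood of $I$. The latter have limits at most $B$ as $\rho\to0$, because the Hölder quotient of a $C^1$ curve extends continuously to the diagonal when $s<1$. Hence, for any $\theta\in(0,1)$ and all small $\rho$, the positive density $(1-\theta)c^\rho+\theta$ has both constants strictly below $B$.

Its approximants from Theorem 2 have rank at most two. They converge in $C^{1/2}$, so they eventually belong to $\mathcal H^s(B)$. Letting $\theta$ and $\rho$ tend to zero completes the proof. □

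### D.2 Proof of Theorem 4

**Part (i).** Write $\mathsf C(t,v)=\int_0^tF_{t'}(v)\,dt'$ for the copula. The empirical copula is within $C_\delta n^{-1/2}$ of $\mathsf C$ in the supremum norm with probability at least $1-\delta$, for every law. Reject if its distance from the null copulas exceeds this radius. The test has level $\delta$, and its power tends to one whenever $\mathsf C$ is not a uniform limit of null copulas.

Suppose that $c\in\mathcal H^s(B)$ has rank at least three and that its copula is such a limit. For $t,t+\rho\in I$, every member of $\mathcal H^s(B)$ satisfies

$$\Big|F_t(v)-\frac{\mathsf C(t+\rho,v)-\mathsf C(t,v)}\rho\Big|\le B|\rho|^{\min(s,1)}.$$

The conditional distribution functions of the approximating null laws therefore converge uniformly to $F_t$ at each interior $t$. Their inverses converge uniformly to $Q_t$.

Choose interior points $t_1,t_2,t_3$ and levels $u_1<u_2<u_3$ such that the matrix $(R(t_i,u_j))$ is invertible. Choose $d_1,d_2,d_3$ so that $\sum_id_iR(t_i,u_j)=(-1)^j$. Put

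$$g_i=F_{t_i+\theta d_i}\circ Q_{t_i},\qquad \Psi=g_1\circ g_2\circ g_3.$$

By (2) and Assumption 1,

$$\Psi(u)=u-\theta\sum_id_iR(t_i,u)+o(\theta).$$

For a small fixed $\theta>0$, the function $\Psi(u)-u$ thus has signs $+,-,+$ at $u_1,u_2,u_3$. The same holds for all sufficiently close null laws.

Under (7), however, each $q\circ g_i$ is an affine function of $q$, and hence so is $q\circ\Psi$. The sign of $\Psi(u)-u$ is then the sign of an affine function of $q(u)$, which changes at most once. This is a contradiction. Counting fixed points in this way is a standard device for affine actions; see Ghys (2001).

**Part (ii).** If $W$ has one of the stated forms, its fields are affine in the coordinate $z=q(u)$. Their flows are affine too, so every member of $\mathcal M(W)$ satisfies (7). A sequence converging in $C^{1/2}$ lies in some $\mathcal H^{1/2}(B)$, and the preceding argument bounds the rank of its limit by two.

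Conversely, suppose that the ranks are bounded. If $\operatorname{Lie}(W)$ contains independent fields $\chi_1,\dots,\chi_L$, the velocity $\sum_lt^l\chi_l$ has rank $L$ on $I$. By Lemma 3 and the marginal correction in Appendix C.2, the resulting copula density lies in the closure of $\mathcal M(W)$. Hence $\operatorname{Lie}(W)$ is finite-dimensional.

We use Lie's classification in its global form (Palais, 1957; Ghys, 2001, Section 4.1). It states that a finite-dimensional Lie algebra of complete smooth vector fields on an open interval, with no common zero, is spanned in a suitable global coordinate $z\in\mathbb R$ by one of

$$\{\partial_z\},\qquad\{\partial_z,\ z\partial_z\},\qquad\{\partial_z,\ \cos z\,\partial_z,\ \sin z\,\partial_z\}.$$

The fields in $\mathcal X$ are complete on $(0,1)$, so this applies, and we may take $z=q(u)$ increasing.

The third algebra is spanned by its own brackets. Every bracket in $\mathcal X$ has derivative zero at $u=0$, so the same would hold for $\sin z\,\partial_z$. But this field has zeros tending to $u=0$ at which its derivative is $\pm1$, since the derivative of a field at a zero does not depend on the coordinate. This contradicts smoothness at $0$.

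Thus $W\subset\operatorname{span}\{\partial_z,z\partial_z\}$. Either equality holds, or $W$ is one-dimensional with no zero and therefore equals $\operatorname{span}\{\partial_z\}$. In the coordinate $u$, these fields are $1/q'$ and $q/q'$. □
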